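# Monotone imitation with samples of any size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals face a multi-armed bandit and observe the actions and payoffs of a fixed number of others. A behavioral rule is *first-order monotone* (FOM) if the share of stochastically dominant actions is expected to rise in every environment. Oyarzun and Ruf characterized these rules when one other individual is observed. We allow any sample size, under symmetric sampling. A rule satisfies the weak form of the property if and only if it is imitative and its expected net switching is a uniform limit of *comparison forms*. These consist of proportional imitation in a utility that depends on further observations, and a squared term that is not needed with two actions. The representation is exact for smooth rules whose gain is at least proportional to the gap in mean payoffs. For two actions and two observed individuals, we characterize the strict property through copositive kernels.

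Keywords: Imitation, Social learning, Stochastic dominance, Sample size, Copositivity

JEL Classification: D81, D83

## 1 Introduction

Someone deciding whether to keep a supplier or a technology can usually see how several other people have fared. Her own result can then be judged against a whole sample, and there are many more ways to react than after a single comparison. We ask which of these reactions move a population towards actions with better payoff distributions, whatever those distributions are.

The model is that of Schlag [13], and the criterion is that of Oyarzun and Ruf [9]. A rule is first-order monotone (FOM) if it raises the expected share of first-order stochastically dominant actions in every environment. The main result of [9] concerns individuals who observe one other individual. It says that a rule is FOM exactly when it is imitative and its net-switching functions are antisymmetric, non-decreasing in the payoff of the receiving action, and positive when that payoff is the higher one. The case of two or more observations is posed as a question in Section 6 of [9].

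Pointwise monotonicity in payoffs does not survive. With two observations, an FOM rule may send fewer individuals to an action when its payoff rises. We show that pairwise comparisons nevertheless account for all FOM rules, once the utility used in a comparison may depend on other observations, which we call the *context*.

After the framework in Section 2, Section 3 gives the characterizations. Theorem 1 covers all sample sizes, all finite action sets and all measurable rules. A rule is weakly FOM if and only if it is imitative and its expected net switching can be approximated by comparison forms. The error is of order $N^{-1/2}$ for contexts of size $N$, uniformly over environments. On a finite set of payoffs, the approximation becomes an identity after an arbitrarily small perturbation. Theorem 2 gives an identity on all of $[0,1]$, with no perturbation, for smooth rules whose gain is at least proportional to the gap in mean payoffs. Theorem 3 identifies the rules that can be approximated by flows between pairs of actions alone. Theorem 4 characterizes the strict property when there is one observation, or two observations and two actions. Its first case is the result of [9].

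Section 4 gives examples showing that several features of these results cannot be removed. Section 5 treats a large population with two actions. There, every smooth rule with proportional gain has the same dynamics, up to speed, as a rule that imitates one individual and uses the rest of a larger sample to choose a utility function. Section 6 states what remains open. Appendix A contains two technical lemmas.

Samples of several individuals were studied by Schlag [14] and by Hofbauer and Schlag [5], with expected payoffs as the criterion. Later work includes convergence results [10], individual learning and risk [11], and heterogeneous populations [3]. We know of no earlier characterization of FOM rules with more than one observation. Our perturbation arguments and the necessity of imitation follow [9, 13]. Describing monotonicity through an increasing utility that varies with the distribution is an idea of Machina [6]. Lemma 2 is in the tradition of Pólya's theorem [12] and of positivity certificates for polynomials with zeros, such as those of Burgdorf, Scheiderer and Schweighofer [1]. We prove the infinite-dimensional version that we need, using Hoeffding's averaging over subsamples [4].

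## 2 Framework

Let $A$ be a finite set of at least two actions. An *environment* $F=(F_a)_{a\in A}$ assigns to each action a payoff distribution on $[0,1]$, with mean $m_a$. We identify distributions with distribution functions, and write $\delta_x$ for the point mass at $x$. Payoffs are independent across individuals. We write $F_a$ fosd $F_c$ if $F_a\le F_c$ everywhere. The set of actions that dominate all actions is $A^*$.

Fix $n\ge2$. Each member of a finite population $W$, with $|W|\ge n$, observes $n-1$ others. A *rule* is a Borel map
$$L:(A\times[0,1])^n\to\Delta(A),$$
whose first argument is the individual's own action and payoff. It is *imitative* if it never chooses an action absent from its arguments.

Sampling is independent of payoffs and *symmetric*. This means that $i_1$ observes the ordered list $(i_2,\dots,i_n)$ of distinct other individuals with a probability $\pi(\Gamma)>0$ that depends only on the group $\Gamma=\{i_1,\dots,i_n\}$. Uniform sampling is an example, and for $n=2$ this is the assumption of [9]. For $S\subseteq A$, let $p(S)$ be the current share of $S$ and $p'(S)$ its expected share in the next period.

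**Definition 1.** A rule is *weakly FOM* if $p'(A^*)\ge p(A^*)$ for every population, symmetric sampling procedure, profile of current actions and environment. It is *FOM* if, in addition, the inequality is strict whenever $p(A^*)\in(0,1)$.

The *composition* $k=(k_a)_{a\in A}$ of a group counts its members by action. Write $B=B(k)=\{a:k_a>0\}$. If member $i$ plays $a_i$ and receives $x_i$, the *net-switching function* to $a$ is
$$g^k_a(x_1,\dots,x_n)=\frac1{(n-1)!}\sum_{\sigma}L\big((a_{\sigma(1)},x_{\sigma(1)}),\dots,(a_{\sigma(n)},x_{\sigma(n)})\big)_a-k_a ,$$
where $\sigma$ runs over all permutations. This is the expected net number of members who move to $a$ when each observes the others. It takes values in an interval of length $n$, and $\sum_a g_a^k=0$. Let $D^k_a(F)$ be its expectation when the $x_i\sim F_{a_i}$ are independent. We omit $k$ when it is fixed. A rule is *smooth* if its net-switching functions are continuously differentiable on $[0,1]^n$.

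Let $n=2$, and let $x$ and $y$ be the payoffs of $c$ and $a$. For an imitative rule, $g_a(x,y)$ is the net-switching function from $c$ to $a$ of [9]. Proposition 1 of that paper states that a rule is FOM if and only if it is imitative and each such function satisfies
$$g(x,y)=-g(y,x),\qquad g(x,\cdot)\text{ is non-decreasing},\qquad g(x,y)>0\text{ for }y>x. \tag{1}$$

**Lemma 0.** *For every rule and every action $a$,*
$$p'(\{a\})-p(\{a\})=\frac{(n-1)!}{|W|}\sum_\Gamma\pi(\Gamma)\,D_a^{k(\Gamma)}(F).$$

*Proof.* Collecting ordered samples by their group gives the formula for $p'(\{a\})$, with $D_a+k_a$ in place of $D_a$. The terms $k_a$ contribute $p(\{a\})$, because $(n-1)!\sum_{\Gamma\ni i}\pi(\Gamma)=1$ for each $i$. □

**Remark 1.** Take Borel functions $(g_a)_{a\in B}$ that sum to zero, are bounded by one, and are symmetric in the payoffs of each action. They are the net-switching functions of the imitative rule that, in composition $k$, chooses $a\in B$ with probability $(k_a+g_a)/n$. In particular, put
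$$G_a(F):=\sum_{c\in B}(m_a-m_c).$$
There is a smooth imitative rule $L^0$ with $D_a=G_a/n$ for every composition and every $a\in B$. It is obtained by replacing means with average payoffs in the group.

## 3 First-order monotone behavioral rules

For $a\in B$, let
$$\lambda_a(F)=\max_{c\in B}\sup_t\,(F_a(t)-F_c(t))\ge0 .$$
We call $a$ *dominant in $B$* if $\lambda_a(F)=0$. The first result reduces the problem to single groups.

**Lemma 1.** *A rule is weakly FOM if and only if it is imitative and, for every $k$, $D_a^k(F)\ge0$ whenever $a$ is dominant in $B$. In that case*
$$D_a^k(F)\ge-n^2\lambda_a(F)\quad\text{for all }F\text{ and }a\in B, \tag{2}$$
*and every $D_a^k$ vanishes when the actions in $B$ have a common distribution.*

*A weakly FOM rule is FOM if and only if, for every $k$, the sum of $D^k_a$ over the actions dominant in $B$ is positive whenever some but not all actions of $B$ are dominant in $B$.*

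*Proof.* Sufficiency: Both statements follow from Lemma 0. For the strict one, note that if $p(A^*)\in(0,1)$, some group contains players both inside and outside $A^*$. In that group the actions dominant in $B$ are those of $A^*\cap B$.

Necessity: Let $W$ be a single group, and give every action outside $B$ the distribution $\delta_0$.

Suppose the rule may leave $B$ at some list of payoffs. Give all actions in $B$ one distribution, with atoms at those payoffs and at $1$. Then $A^*=B$ and $p'(A^*)<1=p(A^*)$. So the rule must be imitative.

Next take $\theta\in(0,1]$ with $\theta\ge\lambda_a(F)$. Put $F'_a=(1-\theta)F_a+\theta\delta_1$ and $F'_c=(1-\theta)F_c+\theta\delta_0$ for $c\in B\setminus\{a\}$. Then $F'_c-F'_a\ge\theta^2$ on $[0,1)$. Hence $A^*=\{a\}$ under $F'$, and $D_a(F')\ge0$. The payoffs under $F$ and $F'$ can be coupled so that they differ with probability at most $n\theta$. Therefore $D_a(F)\ge-n^2\theta$, which proves (2).

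Under a common distribution, the $D_a$ are non-negative and sum to zero, so they vanish. The strict condition is Definition 1 for a single group. □

**Definition 2.** A rule is *uniformly FOM* if it is imitative and there is $\eta>0$ such that, for every $k$, $D_a^k\ge\eta G_a$ whenever $a$ is dominant in $B$.

By Lemma 1, uniformly FOM rules are FOM. Also, $L$ is weakly FOM if and only if $(1-\varepsilon)L+\varepsilon L^0$ is uniformly FOM for all $\varepsilon\in(0,1)$. So the weakly FOM rules form the closure of the FOM rules.

We now describe the functional form. Fix $k$ and $a\in B$. A *context* $z$ of size $N$ consists of $N$ payoffs from each action in $B$ and a uniform number $\tau\in[0,1]$, all independent. A *utility* is a bounded Borel function $u(x|z)$ that is non-decreasing in $x$.

**Definition 3.** A *comparison form* for $a$ is a function
$$C(F)=E\sum_{c\in B\setminus\{a\}}\left[\int u_c(\cdot|z)\,d(F_a-F_c)+\Big(\int v_c(\cdot|z)\,d(F_a-F_c)\Big)^2\right],$$
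where $u_c$ and $v_c$ are utilities and the expectation is over $z$. It is *linear* if all $v_c=0$. It is *strict* if, for some $\eta>0$, $u_c(y|z)-u_c(x|z)\ge\eta(y-x)$ for all $c$, $z$ and $y>x$.

The first term is the expectation of $u_c(y|z)-u_c(x|z)$, with $y\sim F_a$ and $x\sim F_c$. This is the net switching of Schlag's proportional imitation, measured in utility. In each context it satisfies the first two conditions in (1), and also the third if the form is strict. The second term is the expected product of two such comparisons. When $a$ is dominant in $B$, every comparison form is non-negative, and a strict one is at least $\eta G_a$.

**Theorem 1.** *For any $n\ge2$ and any rule $L$, the following are equivalent.*

*(a) $L$ is weakly FOM.*

*(b) $L$ is imitative, and for every $k$, $a\in B$ and $N\ge1$ there is a comparison form $C$ with context size $N$ such that*
$$\sup_F|D^k_a(F)-C(F)|\le 10\,n^4/\sqrt N .$$

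*(c) $L$ is imitative, and for every $k$, $a\in B$, $\varepsilon>0$ and finite $X\subset[0,1]$ there is a comparison form that equals $D_a^k+\varepsilon G_a$ in every environment supported on $X$.*

*For compositions with two actions, the forms in (b) and (c) can be taken linear.*

*Proof.* We may assume $|B|\ge2$. Write $D=D_a$ and $d_c=F_c-F_a$.

Sufficiency of (b): Let $N\to\infty$ and apply Lemma 1.

Sufficiency of (c): Letting $\varepsilon\to0$ shows that $D\ge0$ in every finitely supported environment in which $a$ is dominant in $B$. Now let $a$ be dominant in $B$ under an arbitrary $F$. Draw independent uniform numbers $\xi_1,\dots,\xi_N$, and let $\tilde F_c$ be the empirical distribution of the quantiles $F_c^{-1}(\xi_j)$. Then $a$ is dominant in $B$ under $\tilde F$, so $D(\tilde F)\ge0$. Since $n$ indices drawn with replacement from $\{1,\dots,N\}$ are distinct with probability tending to one, $E\,D(\tilde F)\to D(F)$. Thus $D(F)\ge0$.

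Necessity of (b): Let $\hat F$ be the empirical environment of the context, and let $\hat d_c=\hat F_c-\hat F_a$. Bounding the probability of a repeated index gives
$$|E\,D(\hat F)-D(F)|\le n^3/(2N).$$
Let
$$e=\max_{b,c\in B}\sup_t\big|(\hat F_b-\hat F_c)(t)-(F_b-F_c)(t)\big| .$$
The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [7] states that $P(\sup|\hat F_c-F_c|>s)\le2\exp(-2Ns^2)$. Hence $E\sup|\hat F_c-F_c|^2\le1/N$, and $Ee^2\le2n/N$.

For each context we choose utilities so that the sum in Definition 3 is close to $D(\hat F)$. Utilities not mentioned are zero. Maximizers are chosen among the observed payoffs, in a fixed order, so all choices are Borel.

Suppose $D(\hat F)<0$. Choose $(c,t)$ with $\hat d_c(t)=-\lambda_a(\hat F)$, and put
$$u_c(x|z)=w1_{\{x>t\}},\qquad w=-D(\hat F)/\lambda_a(\hat F).$$
By (2), $0<w\le n^2$. The sum is $w\,d_c(t)$, which is within $n^2e$ of $D(\hat F)$.

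Suppose $D(\hat F)\ge0$, and let $\rho=\max_{c,t}|\hat d_c(t)|$. Applying (2) to the other actions gives
$$D(\hat F)=-\sum_{b\ne a}D_b(\hat F)\le2n^3\rho .$$
If $\rho\le N^{-1/2}$, use zero utilities, with error at most $2n^3N^{-1/2}$. Otherwise choose $(c,t)$ attaining $\rho$, and put
$$v_c(x|z)=\sqrt w\,1_{\{x>t\}},\qquad w=D(\hat F)/\rho^2\le2n^3/\rho .$$
The sum is $w\,d_c(t)^2$. Its distance from $D(\hat F)$ is at most $we(2\rho+e)\le4n^3e+2n^3\sqrt N e^2$.

Taking expectations,
$$|C(F)-D(F)|\le\frac{n^3}{2N}+\frac{2n^3}{\sqrt N}+4n^3\sqrt{\frac{2n}N}+\frac{4n^4}{\sqrt N}\le\frac{10n^4}{\sqrt N}.$$
If $B=\{a,c\}$, then $D(\hat F)=-D_c(\hat F)\le n^2\sup_t\hat d_c(t)$. Positive values of $D(\hat F)$ can then be treated like negative ones, using a maximizer of $\hat d_c$, and the form is linear.

Necessity of (c): We may assume $X=\{0=t_0<\dots<t_m=1\}$. Round a payoff $x=t_j+s(t_{j+1}-t_j)$, with $s\in[0,1]$, up to $t_{j+1}$ with probability $3s^2-2s^3$, and down to $t_j$ otherwise. Rounding fixes $X$ and preserves stochastic dominance.

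Let $\tilde g$ be the expected value of $g_a$ after rounding its arguments independently. Then $\tilde g$ is continuously differentiable, and its expectation $\tilde D$ agrees with $D$ in environments supported on $X$. Moreover, $\tilde D$ vanishes under a common distribution and is non-negative when $a$ is dominant in $B$. If $B=\{a,c\}$, it is also non-positive when $F_c$ fosd $F_a$. Apply Lemma 3 of Appendix A to $\tilde D+\varepsilon G_a$. □

For smooth, uniformly FOM rules, neither the perturbation nor the restriction to finitely many payoffs is needed.

**Theorem 2.** *Let $n\ge2$. A smooth rule is uniformly FOM if and only if it is imitative and every $D_a^k$, $a\in B$, equals a strict comparison form in all environments. For compositions with two actions, the form can be taken linear.*

*Proof.* Sufficiency follows from the observation after Definition 3, since there are finitely many pairs $(k,a)$. Necessity follows from Lemmas 1 and 3. If $B=\{a,c\}$, the additional hypothesis of Lemma 3 holds because $D_a=-D_c$ and $G_a=-G_c$. □

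In Theorem 1 each action has its own form. One may ask when switching can instead be described by flows between pairs of actions. Call an imitative rule *block monotone* if, for every $k$ and every non-empty $S\subsetneq B$, we have $\sum_{a\in S}D_a^k\ge0$ whenever each action in $S$ dominates each action in $B\setminus S$. For $n=2$, this is the same as being weakly FOM; compare the remark after Corollary 1 in [9]. In general it is stronger, as Example 3 will show.

**Theorem 3.** *An imitative rule is block monotone if and only if, for every $k$ and $N$, there are utilities $u_{ac}=u_{ca}$ with context size $N$ such that, for all $a\in B$ and all $F$,*
$$\Big|D_a^k(F)-\sum_{c\in B\setminus\{a\}}E\int u_{ac}(\cdot|z)\,d(F_a-F_c)\Big|\le10\,n^4/\sqrt N .$$

*Proof.* Sufficiency: Sum over $a\in S$. The terms with $c\in S$ cancel, and the others are non-negative under the dominance hypothesis. Let $N\to\infty$.

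Necessity: Repeat the perturbation in Lemma 1, moving $B\setminus S$ towards $1$ and $S$ towards $0$. This gives, for every $F$,
$$\sum_{a\in S}D_a(F)=-\sum_{c\in B\setminus S}D_c(F)\le n^2\max_{a\in S,\,c\in B\setminus S}\sup_t(F_c(t)-F_a(t)).$$
Given a context, let the arc $c\to a$ have capacity $n^2\sup_t(\hat F_c-\hat F_a)(t)$. Gale's theorem [2] states that net inflows summing to zero are produced by a feasible flow if no set of vertices requires more than the total capacity of the arcs entering it. So there is a feasible flow with net inflows $D_a(\hat F)$. Take the one of least Euclidean norm, which depends measurably on the context.

The flow on $c\to a$ can be written as $w(\hat F_c-\hat F_a)(t)$, with $0\le w\le n^2$ and $t$ a maximizer. Let this arc contribute $w1_{\{x>t\}}$ to $u_{ac}=u_{ca}$. Replacing $\hat F$ by $F$ changes each arc's term by at most $n^2e$, and fewer than $2n$ arcs meet $a$. The total error is at most $n^3/(2N)+2n^3\sqrt{2n/N}$, which is below the stated bound. □

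The last result of this section includes strictness and needs no context. Consider a composition with $n-1$ players of $c$ and a single player of $a$. Write $g(x_1,\dots,x_{n-1};y)$ for the net switching to $a$, where $y$ is the payoff of $a$. For a distribution $H$, put
$$U_H(y)=\int g(x;y)\,dH^{\otimes(n-1)}(x).$$

**Theorem 4.** *For an imitative rule, such a composition meets the requirements of Lemma 1 for an FOM rule if and only if:*

*(i) $\sum_{i=1}^n g(x_{-i};x_i)=0$ for all $x\in[0,1]^n$;*

*(ii) $U_H$ is non-decreasing for every $H$;*

*(iii) $U_H(y)>U_H(x)$ whenever $x<y$ and $H$ gives positive probability to $[x,y]$.*

*Conditions (i) and (ii) alone are equivalent to the requirement for a weakly FOM rule. Consequently, if $n=2$, or if $n=3$ and $|A|=2$, a rule is FOM if and only if it is imitative and (i)–(iii) hold for all such compositions.*

*Proof.* We have $D_a=\int U_{F_c}\,dF_a=-D_c$.

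Necessity of (i): By Lemma 1, $\int U_H\,dH=0$ for every $H$. So the symmetric function in (i) has zero integral against $H^{\otimes n}$. Taking $H=\sum_i\theta_i\delta_{x_i}$ gives a homogeneous polynomial in $\theta$ that vanishes identically. Its coefficient of $\theta_1\cdots\theta_n$ is $n!$ times the sum in (i).

Necessity of (ii): For $x<y$, take $F_c=(1-\theta)H+\theta\delta_x$ and $F_a=(1-\theta)H+\theta\delta_y$. Then $0\le D_a=\theta\,(U_{F_c}(y)-U_{F_c}(x))$. Divide by $\theta$ and let $\theta\to0$.

Necessity of (iii): If (iii) fails, $U_H$ is constant on a non-degenerate interval $[x,y]$ of positive probability. Let $F_c=H$. Obtain $F_a$ by moving all the mass of that interval to $x$, or all of it to $y$. At least one choice gives $F_a\ne F_c$. The two distributions are then strictly ordered, but $D_a=0$.

Sufficiency: Let $F_a$ and $F_c$ be ordered, and couple $Y\sim F_a$ and $X\sim F_c$ through their quantiles. With $U=U_{F_c}$, condition (i) gives $D_a=E[U(Y)-U(X)]$. By (ii), this has the required weak sign.

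Suppose it is zero although $F_a\ne F_c$. Then $U(X)=U(Y)$ almost surely. Some rational $t$ lies strictly between $X$ and $Y$ with positive probability. The level set $\{U=U(t)\}$ is therefore a non-degenerate interval of positive $F_c$-probability. It contains a closed interval with the same two properties, contradicting (iii).

For the last statement, in both cases every composition with $|B|\ge2$ has the form considered. □

For $n=2$, conditions (i)–(iii) are equivalent to (1). One direction follows by taking point masses for $H$. For the other, (1) gives $g(s;y)>g(s;x)$ whenever $x<y$ and $s\in[x,y]$.

For $n=3$, condition (ii) says that for $x<y$ the kernel
$$(s,s')\mapsto g(s,s';y)-g(s,s';x)$$
is *copositive*: its integral against $H\otimes H$ is non-negative for every $H$. With a second observation, copositivity thus takes the place of pointwise monotonicity.

## 4 Examples

Each example specifies one composition and uses $L^0$ in the others. By Remark 1, the functions given define a rule after multiplication by a small positive constant.

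**Example 1 (copositivity is needed).** Let $n=3$ and $A=\{a,c\}$. Take a symmetric $m\times m$ matrix $M$, $m\ge2$, with entries in $[-1,1]$, and add a zero row and column with index $0$. Let $\iota(x)=\lceil mx\rceil$, and let $f_j$ be the $H$-probability that $\iota=j$. Put
$$U_H(y)=-1_{\{y=0\}}\,f^\top Mf+f_0\Big[(Mf)_{\iota(y)}+2\sum_j(\iota(y)-j)f_j\Big].$$
This is a quadratic form in $f$, so it defines $g(s,s';y)$. Since $\int U_H\,dH=0$ for all $H$, condition (i) holds.

The increment of $U_H$ from level $j\ge1$ to level $j+1$ is non-negative. The increment from level $0$ to level $1$ is $f^\top Mf+f_0[(Mf)_1+2]$. Hence the rule is weakly FOM if and only if $M$ is copositive. For necessity, take $f_0=0$. This has three consequences.

First, let $m=2$, $M_{11}=M_{22}=1$ and $M_{12}=-1$. If $\iota(s)=1$ and $\iota(s')=2$, then $g(s,s';y)=1_{\{y=0\}}$. A small admixture of $L^0$ gives an FOM rule whose net switching to $a$ is not monotone in the payoff of $a$.

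Second, let $M_{ij}=1_{\{i=j\}}-1/(m-1)$ for $i,j\ge1$. This matrix is not copositive. By the Cauchy–Schwarz inequality, however, $f^\top Mf\ge0$ whenever $f$ has fewer than $m$ positive entries. So the rule fails only when $F_c$ has at least $m$ points in its support. The necessity proofs in [9] use at most three payoffs per action. With two observations, no fixed number suffices.

Third, deciding copositivity of a rational matrix is co-NP-complete [8]. Deciding weak first-order monotonicity is therefore co-NP-hard, already for two actions, two observations and rules given by finite tables.

**Example 2 (the perturbation is needed).** Let $k_a=k_c=3$ and $D_a=-D_c=(m_a-m_c)^3$. This rule is smooth and FOM. On payoffs $\{0,1\}$, any comparison form equals
$$(m_a-m_c)\,E\phi(z)+(m_a-m_c)^2\,E\chi(z),\qquad \phi,\chi\ge0 .$$
Suppose it equals $D_a$. Dividing by $m_a-m_c$ and letting both means tend to $1/2$ shows that $E\phi=0$ at that point. There every binary list of payoffs has positive probability, so $E\phi=0$ identically. Then $E\chi=m_a-m_c$ whenever the means differ, which is impossible. Thus $\varepsilon$ cannot be set to zero in Theorem 1(c), and "uniformly" cannot be dropped from Theorem 2.

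**Example 3 (the squares are needed).** Let $k_a=k_b=k_c=3$ and
$$D_a=(m_a-m_b)(m_a-m_c)(m_b-m_c)^2,$$
with $D_b$ and $D_c$ defined cyclically. These functions sum to zero and have degree at most three in each mean, so they come from a smooth rule. An action with the highest mean never loses. When the three means differ, the action with the lowest mean gains as well.

After a small admixture of $L^0$, the rule is uniformly FOM, and an action dominated by both others still gains in some environment. The rule is therefore not block monotone. Nor is $D_a$ a limit of linear forms, since these are non-positive in such environments.

## 5 Large population dynamics

Comparison forms use more observations than the group contains. In a large population those observations are available, and with two actions the representation becomes a rule that individuals can follow.

Let $A=\{a,c\}$, and let $p$ be the share of $a$ in a continuum of individuals. The joint distribution of an individual's action and payoff is $\mu=(pF_a,(1-p)F_c)$, and samples are independent draws from $\mu$. The change in the share of $a$ under $L$ is
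$$V_L(\mu)=\frac1n\sum_{j=0}^n\binom nj p^j(1-p)^{n-j}D_a^{(j,n-j)}(F). \tag{3}$$

Let $u(x|z)\in[0,1]$ be a utility whose context $z$ is now a list of $N$ action–payoff pairs. The rule $L^u$ samples $N+1$ others and uses the last $N$ as the context. An individual with payoff $x$ adopts the action of the first, whose payoff is $y$, with probability $(u(y|z)-u(x|z))^+$. Otherwise she keeps her action. Subtracting the two flows gives
$$V_{L^u}(\mu)=p(1-p)\,E\int u(\cdot|z)\,d(F_a-F_c). \tag{4}$$

**Theorem 5.** *Let $|A|=2$, and let $L$ be a smooth rule with any sample size. The following are equivalent.*

*(a) There is $\eta>0$ such that, for all $p$, $V_L\ge\eta\,p(1-p)(m_a-m_c)$ whenever $F_a$ fosd $F_c$, and the reverse inequality holds whenever $F_c$ fosd $F_a$.*

*(b) There are $\kappa,\eta'>0$ and a utility $u$ as above, with $u(y|z)-u(x|z)\ge\eta'(y-x)$ for $y>x$, such that $V_{L^u}=\kappa V_L$ at every $\mu$.*

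By (3), every uniformly FOM rule satisfies (a).

*Proof.* Sufficiency of (b) follows from (4).

Necessity: Put $d(\mu,t)=p(1-p)(F_c(t)-F_a(t))$. Equivalently,
$$d(\mu,t)=p\,\mu(\{c\}\times[0,t])-(1-p)\,\mu(\{a\}\times[0,t]).$$
So $d$ is a polynomial in the sense of Appendix A, and is continuous from the weak topology into $L^2[0,1]$.

Let $\mu^0$ be the product of the two marginals of $\mu$. By (a), $V_L(\mu^0)=0$. The measure $\mu-\mu^0$ equals $p(1-p)(F_a-F_c)$ on action $a$, and the negative of this on action $c$.

By (3), $V_L$ is the expectation of $g_a/n$ over $n$ draws from $\mu$. Let $\varphi_i(b,x)$ be this expectation with draw $i$ fixed at $(b,x)$, the earlier draws taken from $\mu^0$, and the later ones from $\mu$. Telescoping and integrating by parts in $x$ gives
$$V_L(\mu)=\int_0^1d(\mu,t)\,r(\mu,t)\,dt,\qquad r(\mu,t)=\sum_i\big(\varphi_i'(a,t)-\varphi_i'(c,t)\big).$$
A draw from $\mu^0$ can be made from two draws from $\mu$, so $r$ is a continuous polynomial.

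Now $d(\mu)=0$ exactly when $\mu$ is a product measure. Consider one with $0<p<1$ whose payoff distribution $H$ has a density bounded away from zero. For smooth $\beta\ge0$ with compact support in $(0,1)$ and small $\theta>0$, take $F_a=H$ and $F_c=H+\theta\beta$. Applying (a) and letting $\theta\to0$ gives $\int\beta\,(r-\eta)\ge0$. Hence $r\ge\eta$ at these product measures, and by continuity at all of them.

The two sign hypotheses of Lemma 2 follow from (a). That lemma gives $V_L=\int d(\mu,t)\,E\psi(z,t)\,dt$, with $\psi$ bounded above and away from zero. Take $\kappa=1/\sup\psi$ and $u(x|z)=\kappa\int_0^x\psi(z,t)\,dt$, and use (4). □

## 6 Discussion

With one observation, first-order monotonicity is a pointwise condition on a single comparison. With more observations, comparisons remain the building blocks, but their utilities vary with the context. With three or more actions a squared term may also be needed.

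Our functional-form results cover the strict property of Definition 1 only in the cases of Theorem 4. In the other cases they characterize the weakly FOM rules and the smooth uniformly FOM rules, and strictness is decided by the condition in Lemma 1. Example 2 shows that an exact description of all FOM rules would need functions beyond comparison forms.

Theorem 1(b) has an explicit context size. The exact identities are obtained by compactness, and we give no bound for their contexts. Such bounds, and a counterpart of Theorem 5 for more than two actions, are left for future work.

## A Technical lemmas

Let $\mathcal P$ be a finite product of spaces of probability measures on compact metric spaces. It is compact and metrizable in the weak topology. Let $I$ be a finite disjoint union of copies of $[0,1]$, with Lebesgue measure, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(I)$.

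A *polynomial* on $\mathcal P\times I$ is a function $f(P,t)=E_P\,\varphi(z,t)$. Here the *kernel* $\varphi$ is bounded and Borel, and $z$ consists of finitely many independent draws from each component of $P$. Polynomials on $\mathcal P$ are those that do not depend on $t$. Sums and products of polynomials are polynomials. By the Stone–Weierstrass theorem, the continuous polynomials on $\mathcal P$ are dense in $C(\mathcal P)$.

**Lemma 2.** *(i) A polynomial with positive infimum has a kernel with positive infimum.*

*(ii) Let $d$ and $r$ be polynomials on $\mathcal P\times I$. Suppose that $r$ is continuous and that $P\mapsto d(P)$ is continuous into $L^2(I)$. Put $Q(P)=\langle d(P),r(P)\rangle$. Assume, with conditions on $d(P)$ understood almost everywhere, that*

- *$r(P,t)>0$ for all $t$ if $d(P)=0$;*
- *$Q(P)>0$ if $d(P)\ge0$ and $d(P)\neq0$;*
- *$Q(P)<0$ if $d(P)\le0$ and $d(P)\neq0$.*

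*Then $Q(P)=\langle d(P),E_P\,\psi(z,\cdot)\rangle$ for all $P$, for some kernel $\psi$ with positive infimum.*

*Proof.* (i) Take $N$ draws from each component. Average the given kernel over all selections of its arguments without replacement. This is another kernel for the same polynomial $f$. Averaging with replacement instead gives $f(\hat P,t)$, where $\hat P$ is the vector of empirical distributions. The two averages differ by $O(1/N)$, uniformly in the draws and in $t$. So the first has positive infimum for large $N$.

(ii) For a continuous antisymmetric function $T$ on $I\times I$, put
$$Td(P)(t)=\int T(t,s)\,d(P,s)\,ds.$$
This is a continuous polynomial, and $\langle d(P),Td(P)\rangle=0$. We claim that for each $P_0$ there is such a $T$ with $r(P_0)+Td(P_0)>0$ on $I$.

If $d(P_0)=0$, take $T=0$. Otherwise consider the numbers $\langle d(P_0),\rho\rangle$, where $\rho$ is continuous and strictly positive. They form a convex cone in $\mathbb R$. It contains a positive number unless $d(P_0)\le0$, and a negative number unless $d(P_0)\ge0$. By the sign hypotheses, it contains $Q(P_0)$.

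Choose $\rho$ attaining this value and put $w=\rho-r(P_0)$, so that $\langle d(P_0),w\rangle=0$. Choose a continuous $\phi$ with $\langle d(P_0),\phi\rangle=1$, and let
$$T(t,s)=w(t)\phi(s)-\phi(t)w(s).$$
Then $r(P_0)+Td(P_0)=\rho>0$, which proves the claim.

The same $T$ works in a neighborhood of $P_0$. Take a finite cover of $\mathcal P$ by such neighborhoods, with functions $T_j$ and a subordinate partition of unity $\chi_j$. The function
$$R=r+\sum_j\chi_j\,T_jd=\sum_j\chi_j\,(r+T_jd)$$
is continuous and positive on the compact set $\mathcal P\times I$. In the first expression for $R$, replace each $\chi_j$ by a sufficiently close polynomial. The result is a polynomial with positive infimum. Its inner product with $d$ is still $Q$, by antisymmetry. Apply (i). □

**Lemma 3.** *Fix a composition with $|B|\ge2$ and an action $a\in B$. Let $D(F)$ be the expectation of a continuously differentiable function $g$ of the group's payoffs. Suppose that $D=0$ when all actions in $B$ have the same distribution, and that, for some $\eta>0$, $D\ge\eta G_a$ whenever $a$ is dominant in $B$. Then $D$ is a strict comparison form.*

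*If also $D\le\eta G_a$ whenever every action in $B$ dominates $a$, the form can be taken linear.*

*Proof.* Let $\mathcal P=\Delta([0,1])^B$, $I=(B\setminus\{a\})\times[0,1]$ and $d(F)(c,t)=F_c(t)-F_a(t)$. Weak convergence implies convergence of distribution functions almost everywhere, so $d$ is continuous into $L^2(I)$. Also, $G_a=\langle d,1\rangle$.

Step 1: We write $D=\langle d,r\rangle$. Let $\varphi_i(x)$ be the expectation of $g$ when $x_i=x$, the members before $i$ draw from $F_a$, and those after $i$ draw from their own distributions. Since $D(F_a,\dots,F_a)=0$, telescoping and integrating by parts gives
$$D(F)=\sum_i\int\varphi_i\,d(F_{a_i}-F_a)=\langle d,r\rangle,\qquad r(F)(c,t)=-\sum_{i:\,a_i=c}\varphi_i'(t).$$
The function $r$ is a continuous polynomial.

Suppose all actions have a distribution $H$ whose density is bounded away from zero. Take a smooth $\beta\ge0$ with compact support in $(0,1)$, and replace one $F_c$, $c\ne a$, by $H+\theta\beta$. For small $\theta>0$ this is a distribution function, and $a$ is dominant in $B$. Thus $\langle d,r-\eta\rangle\ge0$. Dividing by $\theta$ and letting $\theta\to0$ shows that $r\ge\eta$ at the original environment. Such $H$ are dense, so $r\ge\eta$ wherever $d=0$.

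Step 2: We subtract a squared term to obtain the third hypothesis of Lemma 2. Define
$$Kd(c,t)=\int_0^1(1-\max\{s,t\})\,d(c,s)\,ds,$$
$$q=\langle d,Kd\rangle=\sum_{c\ne a}\int_0^1\Big(\int_0^\tau d(c,s)\,ds\Big)^2d\tau .$$
The function $q$ is continuous and is positive unless $d=0$. On the compact set $Z_+=\{F:d\ge0\}$ we have $q\le\langle d,1\rangle$, and so $D\ge\eta q$.

The set
$$Z_-=\{F:\ d\le0,\ \min_I r(F)\le0\}$$
is compact. By Step 1, $d\ne0$ on $Z_-$. Hence $Z_-$ is disjoint from $Z_+$, and $D/q$ is bounded on it. By Urysohn's lemma and the Stone–Weierstrass theorem, there is a continuous polynomial $h>0$ on $\mathcal P$ with
$$h<\eta\ \text{ on }Z_+,\qquad h>D/q\ \text{ on }Z_- .$$

Put $Q=D-hq=\langle d,\,r-hKd\rangle$. Where $d=0$, the continuous polynomial $r-hKd$ equals $r$ and is positive. If $d\ge0$ and $d\ne0$, then $Q\ge(\eta-h)q>0$. If $d\le0$ and $d\ne0$, then $Q<0$. On $Z_-$ this follows from the choice of $h$. Off $Z_-$ it holds because $r>0$ there, so that $D<0$.

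Step 3: Lemma 2 gives $Q=\langle d,E\psi(z,\cdot)\rangle$ and $h=E\chi(z)$, for kernels $\psi$ and $\chi$ with positive infima. By adding unused draws, we may give them the same context size. Put
$$u_c(x|z)=\int_0^x\psi(z,c,t)\,dt,\qquad v_c(x|z)=\sqrt{\chi(z)}\,\min\{x,\tau\}.$$
Integration by parts shows that the first terms in Definition 3 have total expectation $Q$, and that the squared terms have total expectation $hq$. So $D=Q+hq$ is a strict comparison form.

Under the additional hypothesis, $D$ itself satisfies the three conditions of Lemma 2(ii). We then omit Step 2 and take $v_c=0$. □
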